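# Aggregated Domain Generalization without Recovering the Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In aggregated domain generalization, samples from many domains are pooled and their domain labels are discarded. The existing guarantee assumes that clustering a domain-specific feature essentially restores those labels. We show that no such recovery is needed, and we determine what the pool is worth. Let each sample carry a *style* feature with any known law, independent of the task. We define an explicit number $N_k$ and prove that every bounded statistic of $k$ samples from one domain can be estimated from the pool as if $N_k$ labeled domains were available. The error is $O(\sqrt{t/N_k})$ with probability $1-e^{-t}$, under no assumption on the task distribution. This gives an agnostic learning guarantee for domain-adaptive classifiers, and we prove a matching lower bound for every style law. The number $N_k$ can diverge even when almost no samples can be linked by style. For high-dimensional Gaussian features and pair statistics we also remove the independence assumption, by discarding the top of the feature spectrum.

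## 1. Introduction

A *domain-adaptive* classifier sees an input together with unlabeled inputs from the same domain [2, 3]. Its risk depends on the joint law of several samples that share a domain. With domain labels this risk is an average over $N$ independent batches, and Hoeffding's inequality controls it. Without them, even the empirical risk cannot be computed.

Thomas et al. [1] study this *aggregated* setting, which arises when user identities are removed for privacy. They isolate a domain-specific band in the spectrum of a pre-trained feature, cluster it into $K$ pseudo-domains, and train on the result. Their bound rests on an expressivity assumption, under which clusters of samples nearly agree with clusters of domains. They name relaxing it as the next theoretical step.

Behind this lies a general question. *Given a feature that carries some evidence about which samples belong together, however weak, how many labeled domains is the pool worth?* Our contributions are as follows.

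- We prove a **Hoeffding inequality without domain labels** (Theorem 1). It holds for every known task-independent style law, every batch size, and every unknown task distribution on an arbitrary sample space. There are no logarithmic losses.
- We prove that it is **optimal for each style law separately** (Theorem 2). In this model, distribution-free learning of adaptive classifiers is therefore possible exactly when $N_k\to\infty$. This condition can hold far below the threshold for clustering.
- For Gaussian features and pair statistics, we give a guarantee under **arbitrary dependence between style and task** (Theorem 3). It provides a reason for dropping the leading spectral directions, as [1] does empirically.

## 2. Related Work

**Domain Generalization.** The two-level sampling model and adaptive classifiers are due to Blanchard et al. [2]; see also [3]. Zhu et al. [4] quantify when domain information lowers the Bayes risk. These works use domain labels or domain metadata in training.

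**Hidden Correspondences.** A fully unlinked sample of pairs typically carries bounded information about their dependence [6, 7, 8]. Bi et al. [9] estimate parametric models from many unlinked batches. Wang and Hu [10] find the threshold for recovering groups of any fixed size from Gaussian features.

The closest work is by Chen et al. [5]. They learn VC classes when inputs and labels are joined by a hidden matching in a known graph, at a rate governed by an effective sample size. Their estimator is efficient and needs no prior on the matching. It treats pairs, and their lower bound is proved for particular graphs. We treat groups of every size and obtain a matching bound for every instance of our model. Neither model contains the other.

**Techniques.** For pairs, our weights are a version of the sibling probability of spatial statistics [11]. The centering is Wick ordering [12], which gives the second-order insensitivity to nuisance estimates familiar from [13]. Such Poisson polynomials have heavy tails [14]. We remove these by deleting samples, in the spirit of the deletion method [15] and of resilience [16]. The analysis uses the random-cluster representation [17]. The lower bound borrows the privacy blanket idea of [18].

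## 3. Approach

A sample consists of *content* $z=(x,y)\in\mathcal Z$ and *style* $v\in\mathcal V$, both in standard Borel spaces. A domain is a pair $(D,V)$ of distributions on $\mathcal Z$ and $\mathcal V$. Its samples are i.i.d. from $D\otimes V$.

**Assumption 1 (Style).** $D\sim\mathfrak P$ and $V\sim\mathfrak W$ are independent. The law $\mathfrak W$ is known. The law $\mathfrak P$ is unknown and arbitrary.

Style may be sensor noise, a hashed identifier or a randomized tag. Features that predict the task belong in $x$.

There are $\mathrm{Poisson}(N)$ training domains. Each draws $n$ samples and reports each one independently with probability $\tau\in(0,1)$. The learner sees only the multiset $\xi$ of reported samples, called the *pool*. Unless stated otherwise, $c,C>0$ depend only on $n$ and $\tau$.

Write $P_k=\mathbb E D^{\otimes k}$ and $P_kh=\int h\,dP_k$. For $k\le n$ and a loss in $[0,1]$, an adaptive classifier $F(x_1;x_2,\dots,x_k)$ has risk
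$$L(F)=P_k\,\ell\big(F(x_1;x_2,\dots,x_k),y_1\big).$$
This covers any classifier that uses the mean embedding of a test batch of size $k$. Many invariance penalties, such as the mean squared per-domain gradient, have the form $P_2h$.

### 3.1 The Effective Number of Domains

For $l\le n$ define
$$m_l=N\,\mathbb E V^{\otimes l},\qquad M_l=\sum_{\sigma}\bigotimes_{B\in\sigma}m_{|B|},\qquad q_l=\frac{dm_l}{dM_l}\in[0,1].$$
Here $\sigma$ ranges over partitions of $[l]$, and each factor acts on the coordinates in its block. Up to constants, $q_l$ is the probability that $l$ pooled samples share a domain, given their styles. Set
$$\nu_l=\int q_l\,dm_l,\qquad \boxed{N_k=\max_{k\le l\le n}\nu_l.}$$
If styles identify domains perfectly, then $N_k=N$.

### 3.2 The Estimator

We weight every tuple by its link probability and subtract the estimated contribution of tuples that span several domains. For an index set $A$, let $\xi^{(A)}$ be the counting measure of $A$-indexed tuples of distinct samples of $\xi$. To *halve* a pool is to keep each sample independently with probability $1/2$. Put $c_l=n(n-1)\cdots(n-l+1)(\tau/2)^l$.

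**Algorithm 1.** The inputs are the pool, a function $h:\mathcal Z^k\to[0,1]$, and $t\ge1$. Choose $j\ge k$ with $\nu_j=N_k$ and regard $h$ as a function on $\mathcal Z^j$. If $\nu_j<t$, return $0$.

**(A) Weight and center.** For any pool $\xi$, define signed measures $\widehat P_1,\dots,\widehat P_j$ recursively. If $\nu_l<t$, set $\widehat P_l=0$. Otherwise set
$$\widehat P_l\varphi=\frac1{c_l\nu_l}\sum_{A,\sigma}(-1)^{|\sigma|}\int\varphi(z)\,q_l(v)\;d\Big[\xi^{(A)}\otimes\bigotimes_{B\in\sigma}c_{|B|}\big(\widehat P_{|B|}\otimes m_{|B|}\big)\Big].\tag{1}$$
The sum is over $A\subseteq[l]$ and partitions $\sigma$ of $[l]\setminus A$, except $\sigma=\{[l]\}$. Let $T(\xi)$ be the mean of $\widehat P_jh$ over halvings of $\xi$.

**(B) Certify.** Let $r=\lceil t\rceil+2$ and $\varepsilon=C_0\sqrt{t/N_k}$, for a large constant $C_0$. Call a number $a$ *certified* if one can delete at most $r$ samples so that $|T-a|\le\varepsilon$ after every further deletion of at most $r$ samples. Return the smallest certified number, or $0$ if there is none.

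## 4. Theoretical Guarantees

**Theorem 1 (Hoeffding's inequality without domain labels).** *Let $1\le k\le n$ and $t\ge1$. Let $\widehat h$ be the output of Algorithm 1, run after a sufficiently fine finite quantization of the style. For every $\mathfrak P$ and every measurable $h:\mathcal Z^k\to[0,1]$,*
$$\mathbb P\Big(|\widehat h-P_kh|>C\sqrt{t/N_k}\Big)\le e^{-t}.$$
*Consequently, for every finite class $\mathcal F$, the minimizer $\widehat F$ of the estimated risks satisfies, with probability at least $1-e^{-t}$,*
$$L(\widehat F)-\min_{F\in\mathcal F}L(F)\le C\sqrt{\frac{\log|\mathcal F|+t}{N_k}}.$$

**Theorem 2 (Optimality for every style law).** *Fix any $\mathfrak W$ and $N$, and use the 0–1 loss.*

*(a) Let $2\le k\le n$ and $t\ge2$. There is a class of two classifiers such that every learner, proper or not, has excess risk at least $c\min\{1,\sqrt{t/N_k}\}$ with probability greater than $e^{-t}$ under some $\mathfrak P$.*

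*(b) Let $k=2$ and $d\ge1$. There is a class of $2^d$ classifiers such that every learner has expected excess risk at least $c\min\{1,\sqrt{d/N_2}\}$ under some $\mathfrak P$.*

**Remark 1 (Discussion).** For classes of size at most $e^t$ and failure probability $e^{-t}$, the minimax excess risk is of order $\min\{1,\sqrt{t/N_k}\}$. With domain labels it is of order $\min\{1,\sqrt{t/N}\}$. Aggregation thus replaces $N$ by $N_k$.

Theorem 1 cannot be obtained by covering the possible laws $\mathfrak P$ and testing them in pairs, since that family has no finite cover. All of $P_1,\dots,P_{k-1}$ are infinite-dimensional nuisance parameters. Their contribution to the weighted count can exceed the signal by a power of $N$.

**Remark 2 (Fixed sample sizes).** Theorem 1 also holds with exactly $N$ domains and $n$ samples each, as in [1]. The learner first halves the pool and takes $\tau=1/2$. The number of nonempty domains is then binomial with success probability $1-2^{-n}$. By Stirling's formula, its mass function is at most $C$ times that of the Poisson law with the same mean. So failure probabilities grow by at most a factor $C$, which is absorbed by increasing $t$.

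We next drop Assumption 1. Take exactly $N$ domains with $n\ge2$ samples each. Within a domain let
$$v\sim\mathcal N(\mu,I-\Gamma),\qquad \mu\sim\mathcal N(0,\Gamma),\qquad\Gamma=\mathrm{diag}(\gamma_1\ge\gamma_2\ge\cdots),\tag{2}$$
in any finite dimension, with $0\le\gamma_i\le1$. Domains are i.i.d., but the joint law $D$ of $(z,v)$ is otherwise arbitrary. Content may depend on $\mu$ and on $v$ in any way.

Choose a band of coordinates $[d_{\rm start},d_{\rm end}]$ and let $\Lambda=\sum_{\rm band}\gamma_i^2>0$. Let $G$ be diagonal, with entries $\gamma_i/\Lambda$ on the band and zero elsewhere.

**Theorem 3 (Arbitrary dependence).** *Let $|a|,|b|\le1$ be functions of a sample, and let $\theta=\mathbb E[\mathbb E_Da\cdot\mathbb E_Db]$. Let $\widehat\theta$ be*
$$\frac1{Nn(n-1)}\sum_{i\ne i'}a_i\,b_{i'}\,v_i^\top Gv_{i'},$$
*summed over the pool and clipped to $[-1,1]$. With an absolute constant $C$,*
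$$\mathbb E|\widehat\theta-\theta|\le C\Big(\frac{N\gamma_{d_{\rm start}}}{\Lambda}+\frac1{n\sqrt\Lambda}+\frac1{\sqrt N}\Big).$$

**Remark 3 (The spectral band).** The first term is confounding. A label can correlate with a leading direction, and then all $N^2$ pairs of domains contribute a bias. It cannot correlate strongly with many weak directions at once. The second term is noise, which grows if too many directions are discarded.

The predictor of [1] has the form $g(x)+\langle\beta,\Psi_D\rangle$, where $\Psi_D$ is a mean embedding. With bounded ingredients, its squared-loss risk is a combination of pooled means and quantities of the form $\theta$.

## 5. Examples

**$K$ pseudo-domains.** Assign each domain a uniformly random tag in $[K]$, where $K\le N$, and put $g=N/K$. On constant tuples $m_l=g$ and $M_l\asymp g^l$. Therefore
$$N_k\asymp N(K/N)^{k-1}.$$
For $k\ge2$, learning is possible exactly when $K\gg N^{(k-2)/(k-1)}$. A pseudo-domain may thus mix polynomially many unrelated domains. The case $K=1$ shows that without style no number of domains suffices.

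**Weak Gaussian style.** Take (2) under Assumption 1, with $\gamma_i\le1/(4n)$ and $\Lambda=\sum_i\gamma_i^2=o(\log N)$. Let $R_l$ be the density of $\mathbb EV^{\otimes l}$ with respect to the standard Gaussian law, and integrate against that law.

For a scalar Gaussian of variance $1+s$, the second and third moments of this density are $(1-s^2)^{-1/2}$ and $(1+s)^{-1}(1-2s)^{-1/2}$. Here $s$ takes the values $(l-1)\gamma_i$ and $-\gamma_i$. So $\int R_l^2$ and $\int R_2^3$ are $e^{O(\Lambda)}$. Since $\nu_l\le N^{2-l}\int R_l^2$ and $\nu_2=\int R_2^2/(1+R_2/N)$,
$$N_2=(1+o(1))\prod_i(1-\gamma_i^2)^{-1},\qquad N_k\to0\quad(3\le k\le n).$$
Pair statistics are learnable as soon as $\Lambda\to\infty$, however slowly. By comparison, recovering the groups in the multi-view version of this model requires $\Lambda$ of order $\log N$ [10].

**Learning without linking.** Suppose a rule proposes $O(N)$ pairs on the basis of style. By Lemma 5 and Cauchy–Schwarz, only $O(\sqrt{NN_2})$ of them share a domain in expectation. So whenever $1\ll N_2\ll N$, learning succeeds although no such rule finds a positive fraction of the true pairs.

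## 6. Discussion and Conclusion

Under Assumption 1, the value of a domain-specific feature is measured by $N_k$, whether or not it clusters well. Several limits remain. Step (B) is not computationally efficient, and the constants in Theorems 1 and 2 grow with $n$. The lower bounds use a Poisson number of domains and $\tau<1$. For $k\ge3$ and constant confidence, we do not claim that the dependence on $|\mathcal F|$ is optimal. The exact rate under arbitrary dependence between style and task is open.

## Appendix A. Proof of Theorem 1

**Finite style.** Quantizing $\mathcal V$ replaces $q_l$ by a conditional expectation under $M_l$. Along a refining sequence of finite partitions that generates the σ-field, the quantized values of $\nu_l=\int q_l^2\,dM_l$ therefore increase to $\nu_l$. So we may assume that $\mathcal V$ is finite.

We drop the subscripts on $m,M,q$, set $0/0=0$, and let $M=1$ on the empty tuple. Two facts are used repeatedly. Summing $m$ over some but not all coordinates gives $m$ of the remaining ones. Also $M(v)\ge\prod_{B\in\sigma}M(v_B)$ for every partition $\sigma$.

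**Batches.** A *batch* is an ordered tuple of between $1$ and $n$ samples. Let $\bar m$ be the measure on batches that equals $P_l\otimes m_l$ on length $l$. The nonempty reported batches form a Poisson process with intensity $\lambda^*=\binom nl\tau^l(1-\tau)^{n-l}\bar m$ on length $l$. Halving gives the intensity $\lambda$, with $\tau/2$ in place of $\tau$. For a configuration $Y$ of batches, put
$$J_a(Y)=\sum_{I\subseteq[a]}(-1)^{a-|I|}\,Y^{(I)}\otimes\lambda^{\otimes([a]\setminus I)}.$$

We use the Mecke formula [12]. It says that the expected sum over distinct points of a Poisson process equals the integral against the intensity, with those points added to the process.

A *kernel* is a function $g\ge0$ of $a\le n$ batches, with $\|g\|^2=\int g^2\,d\bar m^{\otimes a}$. It is *$\beta$-sparse* if fixing any nonempty set of arguments and integrating the rest against $\bar m$ gives at most $\beta$. A random configuration $Y$ is *$\beta$-tame* if $\mathbb EY^{([a])}\le(\beta\bar m)^{\otimes a}$ for all $a\ge1$. Constants below may depend on $\beta$, which in each application depends only on $n$.

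Let $\varphi$ be a function of samples indexed by $A$, and let $\rho=\{B_1,\dots,B_a\}$ partition $A$. Define $\varphi_\rho(w_1,\dots,w_a)$ as the sum of $\varphi$ over all ways to fill each block $B_i$ with distinct entries of the batch $w_i$.

We need four lemmas.

**Lemma 1.** *Let $A\subseteq[l]$, let $\sigma$ partition $A^c=[l]\setminus A$, and put*
$$u(v_A)=\sum_{v_{A^c}}q(v)\prod_{B\in\sigma}m(v_B).$$

*(a) $\sum_{v_A}uM\le\nu_{|B|}$ for every $B\in\sigma$.*

*(b) If $A\ne\emptyset$, then $u(v_A)\le q(v_A)$. For every partition $\rho$ of $A$, the kernel $u_\rho$ is $C$-sparse and $\|u_\rho\|^2\le C\sum u^2M$.*

*Proof.* We have $q(v)M(v_A)\prod_{B'\in\sigma}m(v_{B'})\le m(v)q(v_B)$. Summing over $v$ gives (a). Similarly $u(v_A)\le\sum_{v_{A^c}}m(v)/M(v_A)=q(v_A)$.

The kernel $u_\rho$ is a sum of at most $C$ functions, each reading prescribed positions from batches of prescribed lengths. Integrating out a batch amounts to summing its block $v_B$ against $m(v_B)$. This gives the norm bound.

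Now fix some batches, covering the coordinates $I\neq\emptyset$. Since $M(v_A)\ge m(v_I)\prod_{B\text{ free}}m(v_B)$, the remaining sum is at most $\sum_{v_{A\setminus I}}m(v_A)/m(v_I)\le1$. ∎

The next lemma is the key estimate. Given a tame configuration, a sparse polynomial in random signs has Bernstein tails, even though the configuration contains dense clumps.

**Lemma 2.** *Let $\zeta$ be $\beta$-tame and let $g$ be a $\beta$-sparse kernel of order $a$. For an $a$-subset $S$ of $\zeta$, let $g_S$ be the sum of $g$ over its orderings. Give the batches independent uniform signs, let $s_S$ be their product over $S$, and put $Z=\sum_Sg_Ss_S$. There is a function $\Theta(\zeta)$ such that*
$$\mathbb E\big[|Z|^p\mid\zeta\big]^{1/p}\le C\big(\sqrt{p\Theta}+p\big)\quad(p\ge2),\qquad \mathbb E\,\Theta^n\le C(1+\|g\|^2)^n.$$

*Proof.* **Step 1: random-cluster bound.** Fix $\zeta$ and $\theta>0$. Form a random hypergraph $\omega$ on $\zeta$ with $\mathrm{Poisson}(2\theta g_S)$ copies of each edge $S$. Regard edges as vectors over $\mathbb F_2$. As a function of the signs, $e^{\theta Z}$ is proportional to $\mathbb P_\omega(s_e=1\text{ for all }e\in\omega)$. Hence
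$$\frac{\mathbb E_s[s_Se^{\theta Z}]}{\mathbb E_se^{\theta Z}}=\frac{\mathbb E[2^{-\operatorname{rank}\omega}\mathbf 1\{S\in\operatorname{span}\omega\}]}{\mathbb E\,2^{-\operatorname{rank}\omega}}\le\mathbb P(S\in\operatorname{span}\omega).$$
The last step is Harris's inequality, since the rank and the event are both increasing. By convexity in $\theta$ and the Mecke formula,
$$\log\mathbb E_se^{\theta Z}\le\theta\sum_Sg_S\,\mathbb P(S\in\operatorname{span}\omega)=\tfrac12\,\mathbb E\,\#\{\text{edges of }\omega\text{ in a circuit}\}.$$
A circuit is a minimal nonempty set of edges with sum zero.

**Step 2: counting circuits.** The intersection graph of the edges of a circuit is connected and has at least two nodes. Take two leaves $e,e'$ of a spanning tree of this graph, with $g_e\le g_{e'}$. The circuit minus $e$ is connected and covers $e$. So all vertices of $e$ lie in the component of $e'$ in $\omega-e$.

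Charge each component containing a circuit to such a pair. Let $\mathsf e(U)$ count the edges in components that meet the vertex set $U$. Apply the Mecke formula to both edges, with $e'=S$. There are at most $(a+a\,\mathsf e(S))^a$ positions for $e$, each of rate at most $2\theta g_S$. The resulting component has $\mathsf e(S)+2$ edges. Thus for $0<\theta\le\theta_0$,
$$\log\mathbb E_se^{\theta Z}\le\theta^2\Theta,\qquad\Theta:=C\sum_Sg_S^2\,\mathbb E_\omega(1+\mathsf e(S))^{a+1},$$
where $\omega$ is now taken at a constant $\theta_0$ chosen below.

All moments of $Z$ are nonnegative, so the same bound holds for $-\theta$. Using $|x|^p\le(p/\theta)^pe^{\theta|x|}$ with $\theta=\min\{\theta_0,\sqrt{p/\Theta}\}$ proves the first claim.

**Step 3: averaging over $\zeta$.** Let $b=n(a+1)$. By Jensen's inequality,
$$\Theta^n\le C\sum_{S_1,\dots,S_n}\prod_ig_{S_i}^2\;\mathbb E_\omega\big(1+\mathsf e(S_1\cup\dots\cup S_n)\big)^b.\tag{3}$$
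A *path from $U$* is a sequence of $a$-sets in which the first meets $U$, and each later set meets its predecessor but neither $U$ nor any earlier set. Every edge counted by $\mathsf e(U)$ ends such a path of distinct edges: take a shortest connection. The Mecke formula gives
$$\mathbb E_\omega(1+\mathsf e(U))^b\le\sum_{\pi}(1+|\pi|)^{b-1}\prod_{S\in\pi}(2\theta_0g_S)\;\mathbb E_\omega\big(1+\mathsf e(U\cup\pi)\big)^{b-1}.$$
The sum is over paths from $U$, including the empty path, and $U\cup\pi$ denotes the union of the vertex sets.

Iterating in (3) produces $b$ paths, each starting from the union of everything before it. Let $\ell$ be their total length. Classify these arrangements by the path lengths and by which vertices coincide. The first set of a path has polynomially many patterns in $\ell$, and every other set has at most $C$. So there are at most $C^{\ell+1}$ patterns.

For each pattern, tameness bounds the expected sum by an integral against $\beta\bar m$ in each distinct vertex. Integrate the sets from last to first. Each path set has an earlier vertex, so by sparsity it contributes at most $C\theta_0$. Each $S_i$ contributes at most $C\|g\|^2$ if all its vertices are new, and at most $C$ otherwise. Hence
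$$\mathbb E\,\Theta^n\le C(1+\|g\|^2)^n\sum_{\ell\ge0}(C\theta_0)^\ell .$$
Choose $\theta_0$ so that the series converges. ∎

A *term* is a signed measure on $\mathcal Z^l$, $l\le n$, of the form
$$\mathcal E(Y)=\int\kappa(\mathbf w;\cdot)\;d\big[J_{a_1}(Y)\otimes\dots\otimes J_{a_d}(Y)\big](\mathbf w),\qquad0\le d\le l.$$
Here $\kappa(\mathbf w;\cdot)$ is a deterministic signed measure with total variation at most $b\,(g_1\otimes\dots\otimes g_d)(\mathbf w)$, and the $g_i$ are $\beta$-sparse. The *size* of the term is
$$b\prod_{i=1}^d\big(\sqrt t\,\|g_i\|+t\big).$$
A tensor product of terms is a term, and sizes multiply. A fixed probability measure is a term of size $1$.

**Lemma 3.** *Let $X$ be $\beta$-tame, with density at most $e^t$ with respect to $\mathrm{Poisson}(\lambda^*)$. Let $Y$ be obtained by halving $X$, and let $p\in[t,8t]$ be an even integer. For every term $\mathcal E$ and every $|h|\le1$,*
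$$\mathbb E\Big[\mathbb E\big(|\mathcal E(Y)h|^p\mid X\big)^{1/p}\Big]\le C\cdot\mathrm{size}(\mathcal E).$$

*Proof.* Assume $b=1$ and $d\ge1$. Let $X^1,\dots,X^d$ be independent $\mathrm{Poisson}(\lambda^*)$ processes. Put $\zeta=X+X^1+\dots+X^d$, listed in random order. This configuration is $(\beta+d)$-tame.

Color each batch $0,1,\dots,d$ by its source, and halve all batches. Put $s^i=\mathbf 1\{\text{color }0\}-\mathbf 1\{\text{color }i\}$ and
$$\mathcal W=\sum_{S_1,\dots,S_d}\kappa(\text{halved }S_1,\dots,S_d;\,h)\prod_is^i_{S_i}.$$
Each $S_i$ ranges over ordered $a_i$-tuples of distinct batches, and batches that become empty contribute zero. Only the $i$th factor involves $X^i$. By the Mecke formula, averaging $\mathcal W$ over the added processes and their halvings gives $\mathcal E(Y)h$. By the Minkowski and Jensen inequalities it suffices to bound $\mathbb E\,\Omega$, where $\Omega$ is the $L^p$ norm of $\mathcal W$ over the halving coins alone.

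If $X$ were Poisson, the colors would be i.i.d. uniform given $\zeta$. Let $\Omega_0(\zeta)$ be the $L^p$ norm of $\mathcal W$ over such colors and the coins. Let $\bar f$ be the density of $\zeta$ relative to that reference model. The true conditional density of the colors is at most $e^t/\bar f$. Since $\mathbb E\bar f^{-2/p}\le1$,
$$\mathbb E\,\Omega\le\mathbb E\big[(e^t/\bar f)^{1/p}\,\Omega_0\big]\le e\,(\mathbb E\,\Omega_0^2)^{1/2}.$$

Under uniform colors, every monomial in the variables $s^i$ has nonnegative mean. Indeed, at a single batch a product involving two different indices $i$ is the indicator of color $0$, and each $s^i$ alone is symmetric.

Let $\bar g_i$ be the sum of $g_i$ over all nonempty sub-batches of its arguments. It is $C$-sparse and $\|\bar g_i\|\le C\|g_i\|$. Expanding the even power and then applying Hölder's inequality gives
$$\Omega_0\le\Big\|\prod_i\sum_S\bar g_i(S)s^i_S\Big\|_p\le\prod_i\Big\|\sum_S\bar g_i(S)s^i_S\Big\|_{dp}.$$
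The moments of $s^i$ are at most those of a uniform sign. So Lemma 2 gives $\Omega_0\le C\prod_i(\sqrt{t\Theta_i}+t)$. Hölder's inequality and the bound on $\mathbb E\,\Theta_i^n$ finish the proof. ∎

**Lemma 4.** *Evaluate (1) on the pool $\xi$ of a configuration $Y$. Then $P_l-\widehat P_l$ is a sum of at most $C$ terms, each of size at most $C\epsilon_l$, where $\epsilon_l=\min\{1,\sqrt{t/\nu_l}\}$.*

*Proof.* We use induction on $l$. If $\nu_l<t$, the difference is $P_l$, which has size $1$. So assume $\nu_l\ge t$.

Put $\mu_B=c_{|B|}P_{|B|}\otimes m_{|B|}$ and
$$H_A=\sum_{A'\subseteq A}\ \sum_{\sigma\text{ partition of }A\setminus A'}(-1)^{|\sigma|}\,\xi^{(A')}\otimes\bigotimes_{B\in\sigma}\mu_B.$$
Classify the tuples of $\xi^{(A')}$ by which entries share a batch. Filling a block $B$ from a batch integrated against $\lambda$ gives exactly $\mu_B$. Therefore
$$\int\varphi\,dH_A=\sum_{\rho\text{ partition of }A}\int\varphi_\rho\,dJ_{|\rho|}(Y).\tag{4}$$

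In (1), write $-\widehat P=-P+(P-\widehat P)$ in each block, treating the omitted block $[l]$ as having estimate zero. That block contributes $c_l\nu_lP_l\varphi$, and we obtain
$$c_l\nu_l(\widehat P_l-P_l)\varphi=\sum_{A,\sigma}\int\varphi(z)\,u(v_A)\;d\Big[H_A\otimes\bigotimes_{B\in\sigma}c_{|B|}\big(P_{|B|}-\widehat P_{|B|}\big)\Big].$$
The range of summation is that of (1), and $u$ is the function of Lemma 1. By (4), Lemma 1 and induction, each summand is a sum of at most $C$ terms. There are three cases.

- If $A=[l]$, then $u=q$ and $\sum u^2M=\nu_l$. The size is at most $C(\sqrt{t\nu_l}+t)$.
- If $\emptyset\ne A\ne[l]$, pick $B\in\sigma$. Then $\sum u^2M\le\sum uM\le\nu_{|B|}$. The size is at most $C(\sqrt{t\nu_{|B|}}+t)\,\epsilon_{|B|}\le Ct$.
- If $A=\emptyset$, pick two blocks $B,B'$. Then $u\le\sqrt{\nu_{|B|}\nu_{|B'|}}$. The size is at most $Cu\,\epsilon_{|B|}\epsilon_{|B'|}\le Ct$.

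Divide by $c_l\nu_l$ and use $t\le\nu_l$. ∎

**Proof of Theorem 1.** The claim is trivial if $N_k<t$. Otherwise, any two certified numbers differ by at most $2\varepsilon$: evaluate $T$ on the intersection of the two reduced pools. So it suffices to show that $a^*=P_jh$ is certified with probability at least $1-e^{-t}$.

Let $\mathcal B$ be the set of pools at which $a^*$ is not certified, and suppose $\mathbb P(\mathcal B)>e^{-t}$. For a configuration of batches, let $f$ be the least number of sample insertions and deletions that takes its pool into $\mathcal B$. The sublevel sets of $f$ are analytic, so $f$ is universally measurable.

Let $X$ have density proportional to $e^{-f}$ with respect to $\mathrm{Poisson}(\lambda^*)$. The normalizer exceeds $e^{-t}$. So the density is at most $e^t$, and
$$\mathbb P(f(X)>r)\le e^{t-r}<\tfrac12.$$
Adding a batch multiplies the density by at most $e^n$. By the Mecke formula, $X$ is $e^n$-tame.

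Let $\xi_X$ be the pool of $X$. Suppose $f(X)\le r$, and take $\xi\in\mathcal B$ within distance $r$ of $\xi_X$. The reduced pool $\xi\cap\xi_X$ fails to certify $a^*$. Hence some $U\subseteq\xi_X$ with $|U|\le2r$ has $|T(\xi_X-U)-a^*|>\varepsilon$.

Halving $\xi_X-U$ is the same as halving $\xi_X$ conditioned on dropping $U$. That event has probability at least $2^{-2r}$. Taking $p=2r$, we get, simultaneously for all such $U$,
$$|T(\xi_X-U)-a^*|\le2\,\mathbb E\big(|(\widehat P_j-P_j)h|^p\mid X\big)^{1/p},$$
where $\widehat P_j$ is evaluated on the halving of $X$. Taking expectations and applying Lemmas 3 and 4 gives $\varepsilon/2\le C\sqrt{t/N_k}$, with $C$ independent of $C_0$. This is false for large $C_0$.

The statement about $\mathcal F$ follows by a union bound, running the algorithm with $t+\log|\mathcal F|$ in place of $t$. ∎

## Appendix B. Proof of Theorem 2

Both lemmas pass from finite to general $\mathcal V$ by martingale convergence along refining quantizations. So we again take $\mathcal V$ finite. Constants may depend on $b\in(0,1]$.

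**Lemma 5.** *Take $\mathrm{Poisson}(bN)$ domains. For a set $S$ of pooled samples, let $p_S$ be the probability that they share a domain, given all the styles. Then $\mathbb E\sum_{|S|\ge k}p_S^2\le CN_k$.*

*Proof.* Given the styles, the probability of a partition into batches is proportional to a product of weights over its blocks. The weight of a block $A$ is $m(v_A)$ times a positive constant depending on $|A|$.

In any partition containing $A$, replace $A$ by a partition of $A$. All the results are distinct. So $A$ is a batch with conditional probability at most $Cq(v_A)$, and $p_S\le C\sum_{A\supseteq S,\,|A|\le n}q(v_A)$.

Now $\mathbb E\sum p_S^2=\mathbb E\sum p_S\mathbf 1\{S\text{ shares a domain}\}$. By the Mecke formula, this is at most
$$C\sum_{l\le n}\sum_\sigma\sum_vq(v)\prod_{B\in\sigma}m(v_B),$$
where $\sigma$ ranges over partitions of $[l]$ with a block of size at least $k$. Lemma 1(a) with $A=\emptyset$ bounds each inner sum by $N_k$. ∎

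**Lemma 6.** *Let $\mathcal Z$ be finite, with uniform law $Q$. Suppose that*
$$P_n\ge bQ^{\otimes n},\qquad P_n'=P_n+\chi Q^{\otimes n},\qquad|\chi|\le b/4,\qquad P'_{k-1}=P_{k-1}.$$
*Then the Kullback–Leibler divergence of the pool under $\mathfrak P'$ from the pool under $\mathfrak P$ is at most $CN_k\|\chi\|^2_{L^2(Q^{\otimes n})}$.*

*Proof.* Under $\mathfrak P'$, split the domains into three independent Poisson populations, with content measures
$$P_n-bQ^{\otimes n},\qquad\tfrac b2Q^{\otimes n}\ \ (\text{plain}),\qquad(\tfrac b2+\chi)Q^{\otimes n}\ \ (\text{planted}).$$
Under $\mathfrak P$ the same holds with $\chi=0$. The first population is common to both, so by data processing we may omit it.

The styles now have the same law in both cases, and under $\mathfrak P$ the contents are i.i.d. uniform. By tensorization of entropy, the divergence is at most $\mathbb E\sum_i\delta_i$. Here $\delta_i$ is the $\chi^2$-divergence from $Q$ of the law of $z_i$ given the rest of the data.

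By the Mecke formula, the pool seen from a typical sample $i$ consists of its own batch $A_i$ and independent copies of the plain and planted populations. Reveal the planted copy. By convexity this can only increase $\mathbb E\delta_i$, and the revealed copy is independent of everything else. The remaining styles and batch memberships are distributed exactly as the plain population seen from one of its samples.

The domain of $i$ has content density $1+\chi/b$. Write the Hoeffding decomposition $\chi/b=\sum_S\chi_{|S|}(z_S)$, in which only sets with $|S|\ge k$ occur. Given the remaining styles, the contents have density
$$1+\sum_S\mathbb P(S\subseteq A_i\mid\text{styles})\,\chi_{|S|}(z_S)\ \in\ [3/4,\,5/4].$$
The summands with $i\in S$ have coefficient $p_S$. They are orthogonal and have mean zero in $z_i$. So the conditional mean of $\delta_i$ is at most $C\|\chi\|^2\sum_{S\ni i,\,|S|\ge k}p_S^2$. Sum over $i$ and apply Lemma 5 to the plain population. ∎

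**Proof of Theorem 2(a).** Let $x,y\in\{\pm1\}$, and let $\mathfrak P_0$ be uniform on the simplex of distributions on $\mathcal Z$.

The map $\varphi\mapsto\mathbb E_{\mathfrak P_0}[\varphi(D)D^{\otimes n}]$ takes bounded functions onto all symmetric signed measures on $\mathcal Z^n$. Indeed, a symmetric function orthogonal to its range defines a homogeneous polynomial that vanishes on the simplex, so the function is zero.

Let $\chi_0$ be the average of $y_{i_1}x_{i_2}\cdots x_{i_k}$ over distinct indices, and choose $\varphi$ with image $\chi_0Q^{\otimes n}$. For small $\epsilon$, the measures $\mathfrak P_\pm=(1\pm\epsilon\varphi)\mathfrak P_0$ are probability laws. They satisfy Lemma 6 with $\chi=2\epsilon\chi_0$ and $b$ depending only on $n$. Take $\epsilon=c\min\{1,\sqrt{t/N_k}\}$, so that the divergence is at most $t/4$.

Let $F_0=x_2\cdots x_k$ and $\mathcal F=\{F_0,-F_0\}$. For any classifier $F$, which may also read the test styles, put $\rho=\mathbb E[FF_0]$ under uniform contents. Since $\mathfrak P_0$ is invariant under flipping labels,
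$$\mathbb E_\pm[y_1F]=\pm\alpha\epsilon\rho,\qquad \alpha=\frac{(k-1)!\,(n-k)!}{n!}.$$
The excess risks are therefore $\alpha\epsilon(1\mp\rho)/2$.

Use the sign of $\rho$ as a test between $\mathfrak P_+$ and $\mathfrak P_-$. By the Bretagnolle–Huber inequality [19], the two error probabilities sum to at least $\frac12e^{-t/4}$. One of them is at least $\frac14e^{-t/4}>e^{-t}$. An error forces excess risk at least $\alpha\epsilon/2$. ∎

**Proof of Theorem 2(b).** Let $x=(j,u)\in[d]\times\{\pm1\}$ and $\theta\in\{\pm\epsilon\}^d$. A domain draws a uniform sign $s$ and has density $1+su/2+s\theta_jy$ with respect to $Q$. For $\epsilon\le1/4$ we have $P_1=Q$ and $P_n\ge4^{-n}Q^{\otimes n}$.

Flipping one coordinate of $\theta$ changes the density of $P_n$ by at most $C\epsilon$, on a set of measure at most $n/d$. By Lemma 6, neighboring laws have divergence at most $CN_2\epsilon^2/d$. This is at most $1$ for $\epsilon=c\min\{1,\sqrt{d/N_2}\}$.

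Take the class of rules $\omega_{j_1}u_2$ with $\omega\in\{\pm1\}^d$. The excess risk of any $F$ equals $\frac\epsilon2\,\mathbb P_Q\big(F\ne\operatorname{sign}(\theta_{j_1})u_2\big)$. This is a sum over the $d$ values of $j_1$. Applying the same testing inequality to each coordinate, as in Assouad's lemma [19], gives expected excess risk at least $c\epsilon$. ∎

## Appendix C. Proof of Theorem 3

Put $w=\|G\|_{\rm op}=\gamma_{d_{\rm start}}/\Lambda$. Because of the clipping we may assume $w\le1$, and it suffices to bound the unclipped estimator. We have
$$\operatorname{tr}(G\Gamma)=1,\qquad\|G\Gamma\|_F^2\le w,\qquad\mathbb E|G\mu|^2\le w,\qquad\|G\|_F^2=1/\Lambda.$$
By Bessel's inequality, $\mathbb E_D[av]=\bar a\mu+r_a$, where $\bar a=\mathbb E_Da$ and $|r_a|\le1$. The same holds for $b$.

**Pairs within a domain.** These contribute the average of $N$ independent U-statistics. Given its domain, each has mean
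$$(\bar a\mu+r_a)^\top G(\bar b\mu+r_b).$$
The quadratic form $\mu^\top G\mu$ has mean $1$ and variance at most $2w$. So this conditional mean is within $C\sqrt w$ of $\bar a\bar b$ in $L^2$.

For $\beta=\mathbb E_D[bv]$ we have $\mathbb E_D(v^\top G\beta)^2\le(\mu^\top G\beta)^2+|G\beta|^2$, whose expectation is $O(1)$. This bounds one first-order Hoeffding projection, and the other is symmetric. Two samples from one domain satisfy $\mathbb E(v^\top Gv')^2\le1+2/\Lambda$. So each U-statistic has second moment at most $C(1+1/(n^2\Lambda))$. Their average has mean absolute error at most
$$C\Big(\sqrt w+\frac1{\sqrt N}+\frac1{n\sqrt\Lambda}\Big).$$

**Pairs across domains.** Let $A_d$ and $B_d$ be the averages of $av$ and $bv$ in domain $d$. These pairs contribute
$$\frac n{N(n-1)}\sum_{d\ne d'}A_d^\top GB_{d'}.$$
Both $\mathbb EA_dA_d^\top$ and $\mathbb EB_dB_d^\top$ are at most $I$. So the mean of this sum is at most $2Nw$ in absolute value, and its linear Hoeffding components have $L^2$ norm at most $C\sqrt N\,w$.

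The degenerate component has second moment at most $C\,\mathbb E(A_1^\top GB_2)^2$. To bound this, note that
$$\mathbb EA_dA_d^\top\preceq2\Gamma+2\,\mathbb E r_ar_a^\top+I/n,\qquad\operatorname{tr}\mathbb Er_ar_a^\top\le1.$$
Therefore
$$\big\|G^{1/2}\,\mathbb E[A_dA_d^\top]\,G^{1/2}\big\|_F\le2\sqrt w+2w+\frac1{n\sqrt\Lambda},$$
and likewise for $B_d$. By Cauchy–Schwarz, $\mathbb E(A_1^\top GB_2)^2$ is at most the square of this bound.

Adding the two contributions and using $2\sqrt w\le Nw+1/N$ proves the theorem. ∎
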